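# Propose-Test-Release with Unknown Geometry: The Optimal Cost of Shaping Noise to Local Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Propose-Test-Release (PTR) and smooth sensitivity fit the *size* of the noise to a statistic's behavior near the input. In $d$ dimensions the *shape* of the noise can matter by a factor of $d$, and the right shape is itself private. We determine the cost of not knowing it, for arbitrary vector-valued statistics. Suppose that some unknown ellipsoid of trace $\tau^2$ contains all changes that one record can cause, on all datasets within distance $r$ of the input. We give a PTR mechanism with squared error $O\big((1+\frac{d}{r\varepsilon})\frac{\tau^2}{\varepsilon^2}\big)$, where Gaussian noise fitted to that ellipsoid would have error $\tau^2/\varepsilon^2$. We prove that the factor $d/(r\varepsilon)$ is necessary for every mechanism, even one that answers many queries jointly. We also give Rényi differentially private mechanisms with no proposal and no test. One matches the best Gaussian noise in any given norm once $r=\tilde\Omega(d/\varepsilon)$. Another adapts to approximately low-rank sensitivity at a radius governed by the rank. The main tool is a Lipschitz choice of enclosing ellipsoid for convex bodies. As an application, we obtain a robust gradient aggregator whose privacy noise follows the geometry of the honest gradients.

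## 1 Introduction

The standard way to release a statistic $f(S)$ with differential privacy (DP) is to add noise that hides one record on every possible dataset [DMNS06]. A robust statistic is usually far more stable on the observed dataset than in the worst case. Smooth sensitivity [NRS07] and Propose-Test-Release [DL09] exploit this by using *local* sensitivity.

Wang et al. [WMW+22] brought PTR to machine learning. They bounded its Rényi differential privacy (RDP), so that it composes over many training steps, and identified high-dimensional statistics such as the coordinate-wise median as a remaining obstacle. Their mechanism summarizes local sensitivity by a Euclidean radius and adds spherical noise. If records can move $f$ appreciably in only a few directions, most of this noise is wasted.

For linear queries, the remedy is Gaussian noise fitted to an ellipsoid that encloses the possible changes [NTZ13, NT23]. For local sensitivity, that ellipsoid depends on the data and has $\Theta(d^2)$ parameters. The analyst cannot be expected to propose it, and using it directly leaks information. This raises the question we answer: *how stable must a statistic be before its noise can follow the unknown shape of its local sensitivity?*

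**Results.** Let $K_r(S)$ be the symmetric convex hull of the changes that one record can cause within distance $r$ of $S$. Our benchmark is the best Gaussian noise for $K_r(S)$, chosen in hindsight.

- If the analyst proposes only the *total variance* of this noise, PTR can attain it up to a factor $O(1+d/(r\varepsilon))$ (Theorem 4.2).
- The factor $d/(r\varepsilon)$ is optimal up to a constant (Theorem 4.3). Thus a safety margin of order $d/\varepsilon$ is both necessary and sufficient to match the benchmark. The constant-factor match is for approximate RDP, and it holds up to factors of $\log(1/\delta)$ for $(\varepsilon,\delta)$-DP.
- At a logarithmic cost in the margin, the proposal, the test and the failure probability can all be removed (Theorem 4.4). This extends smooth sensitivity from a number to a convex body.

**Technical Overview.** Our mechanisms never publish the ellipsoid. They publish one Gaussian sample, so it suffices that the covariance changes little, in relative Frobenius norm, between adjacent datasets.

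To choose such a covariance $\Sigma$ for a body $K$, we tilt $\mathcal N(0,\Sigma^{-1})$ by $e^{h_K}$, where $h_K$ is the support function. We then require the tilted distribution to be isotropic. Integration by parts bounds the trace of $\Sigma$, and nonnegativity of relative entropy shows that a multiple of its ellipsoid contains $K$. Stability holds because a log-convex tilt cannot reduce the variance of a quadratic form. The resulting Lipschitz constant is $\sqrt2$ in every dimension.

For the lower bound, we hide a chain of orthogonal subspaces whose dimensions double. Privacy forces some error in the smallest subspace. Privacy also forces each subspace to carry almost the same error per coordinate as the previous one. The discrepancies are summable, so the error spreads over all $d$ coordinates with only a constant loss.

**Applications in ML.** Section 5 gives a gradient aggregator whose local sensitivity lies in a body determined by the honest gradients. A bounded number of Byzantine gradients cannot enlarge this body. If it is close to a $k$-dimensional subspace, the noise adapts to that subspace at a margin nearly linear in $k$, which may be far below $d$.

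## 2 Related Work

Smooth sensitivity has Rényi-type analyses with Gaussian and heavy-tailed noise [BDRS18, BS19], which adapt a scalar. We borrow the use of Student's $t$ noise from [BS19]. Generalized PTR [RZW23] tests an arbitrary proposed mechanism and can be combined with private selection. Selection among a net of ellipsoids, however, pays for $\tilde\Theta(d^2)$ bits.

Inverse sensitivity [AD20] and high-dimensional PTR [LKO22] use the exponential mechanism. Their error is governed by the effect of changing about $d/\varepsilon$ records, which can be $d/\varepsilon$ times the local sensitivity. Afzali et al. [AAS26] output a point in the convex hull of the values of $f$ after $\tilde O(d^{2.5}/\varepsilon)$ deletions. They need only stability under deletion, so their guarantee is incomparable with ours.

The geometric view of noise for linear queries is due to [HT10, NTZ13]. Our benchmark $\Gamma$ is the functional of Nikolov and Tang [NT23], who treat a public body.

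The closest work concerns mean estimation. Covariance-aware estimators for Gaussian and subgaussian data [BGS+21, BHS23, KDH23] avoid the $d^{3/2}$ samples needed to learn a covariance privately [KMS22]. We take from [BHS23, KDH23] the idea of sampling with a stable, unpublished covariance. Their stability comes from filtering an empirical covariance matrix, which a general statistic does not supply.

Dagan et al. [DJY+24] obtain dimension-free Euclidean error for means when the covariance is known. Gaucher et al. [GLS+26] show that this is impossible when it is unknown. Our lower bound shares their plan: the error must be large in the sensitive directions, and a private output cannot single those directions out. In their bound for general covariances, the sample is too small to determine the directions. Here the mechanism can compute $K_r(S)$ exactly, so privacy must be the only obstruction. Our tracing step is a score attack [BUV14, CWZ23].

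To our knowledge, no earlier mechanism competes with the best noise shape for an arbitrary statistic at a margin linear in $d$, and no tight trade-off was known.

## 3 Background

Datasets are finite multisets. We write $\operatorname{dist}(S,S')$ for the number of additions and removals between them, and call them adjacent if it equals 1. Statistics take values in $\mathbb R^d$, with Euclidean norm $|\cdot|$ and unit ball $B_2$. As in [WMW+22], the global sensitivity $\mathbb{GS}_f$ is assumed finite. The letters $c,C$ denote positive absolute constants.

**Rényi Differential Privacy.** Let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$.

**Definition 3.1** ([Mir17, BS16]). A mechanism $\mathcal M$ is *$\delta$-approximately $(\alpha,\rho)$-RDP* if, for all adjacent $S,S'$, we can write
$$\mathcal M(S)=(1-\delta)P+\delta P',\qquad \mathcal M(S')=(1-\delta)Q+\delta Q',\qquad D_\alpha(P\|Q)\le\rho .$$
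For $\delta=0$ we say that it is *$(\alpha,\rho)$-RDP*.

Both $\rho$ and $\delta$ add under adaptive composition. An $(\varepsilon,\delta)$-DP mechanism is $\delta$-approximately $(\alpha,\alpha\varepsilon^2/2)$-RDP for all $\alpha>1$ [BS16]. Throughout, $0<\varepsilon\le1/2$, and $\omega\ge1/\varepsilon$ is the largest Rényi order of interest.

**Sensitivity bodies.** A *body* is a compact convex set $K=-K$. Its support function is $h_K(\theta)=\max_{x\in K}\langle\theta,x\rangle$.

**Definition 3.2.** The *local sensitivity body* $K_j(S)$ is the closed convex hull of all vectors $\pm(f(S_1)-f(S_2))$ with $\operatorname{dist}(S,S_1)\le j$ and $\operatorname{dist}(S_1,S_2)=1$.

These bodies increase with $j$, and adjacent datasets satisfy
$$K_j(S')\subseteq K_{j+1}(S).\tag{1}$$

**The benchmark.** For $\Sigma\succ0$, let $\mathcal E(\Sigma)=\{x:x^\top\Sigma^{-1}x\le1\}$. Then $K\subseteq\mathcal E(\Sigma)$ if and only if $h_K(\theta)^2\le\theta^\top\Sigma\theta$ for all $\theta$.

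A *cost* is a $C^2$ convex function $\varphi$ on positive definite matrices that is homogeneous of degree one and is at least a positive multiple of the trace. The main example is $\varphi=\operatorname{tr}$, the mean squared error. Another is $(\sum_i\Sigma_{ii}^{p/2})^{2/p}$, which measures $\ell_p$ error for $2\le p<\infty$. Define
$$\Gamma(K)^2=\inf\{\varphi(\Sigma):K\subseteq\mathcal E(\Sigma)\}.$$

If $K$ were public, Gaussian noise of cost $\Gamma(K)^2/\varepsilon^2$ would hide every shift in $K$. Conversely, by Cauchy–Schwarz, any unbiased $(2,2\varepsilon^2)$-RDP mechanism satisfies
$$h_{K_0(S)}(\theta)^2\le(e^{2\varepsilon^2}-1)\operatorname{Var}\langle\theta,\mathcal M(S)\rangle .$$
For $\varphi=\operatorname{tr}$, its mean squared error is therefore at least $\Gamma(K_0(S))^2/(4\varepsilon^2)$ at every $S$, as in [NT23].

**Distance between covariances.** We use
$$d_R(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F .$$
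This is the least length of a path from $\Sigma$ to $\Sigma'$ when speed is measured by $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F$. Its geodesics are the curves $\Sigma^{1/2}e^{tH}\Sigma^{1/2}$ with $H$ symmetric [Bha07, Ch. 6].

## 4 Propose-Test-Release with Unknown Geometry

This section constructs the ellipsoid, uses it in PTR, proves optimality, and then removes the test. Proofs are in Appendix A.

**A motivating example.** Suppose $K_r(S)$ is a box with half-widths $1,\frac12,\dots,\frac1d$, in a basis that depends on $S$. Spherical noise has squared error $\Theta(d/\varepsilon^2)$. In that basis, the diagonal matrix with entries $\Sigma_{ii}=i^{-1}\sum_jj^{-1}$ encloses the box and gives error $O(\log^2d/\varepsilon^2)$. We want the second bound without publishing the basis.

### 4.1 A Stable Enclosing Ellipsoid

For a body $K$, define
$$A_K(\Sigma)=\log\int_{\mathbb R^d}e^{h_K(\theta)-\theta^\top\Sigma\theta/2}\,d\theta,\qquad \Sigma[K]=\arg\min_{\Sigma\succ0}\Big\{A_K(\Sigma)+\tfrac12\varphi(\Sigma)\Big\}.$$

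**Theorem 4.1** (Stable ellipsoid). *The minimizer exists and is unique. Moreover:*

1. *$\varphi(\Sigma[K])\le d+\Gamma(K)$.*
2. *$x^\top\Sigma[K]^{-1}x\le2\Gamma(K)$ for all $x\in K$.*
3. *If bodies $K,K',L$ satisfy $|h_K-h_{K'}|\le h_L$, then $d_R(\Sigma[K],\Sigma[K'])\le\sqrt2\,\Gamma(L)$.*

The map $K\mapsto\Sigma[K]$ is not homogeneous. Magnifying $K$ before applying it gives a tighter but less stable ellipsoid. This is the source of our trade-off.

### 4.2 The Mechanism and Its RDP

> **Algorithm 1: PTR with unknown geometry.**
>
> **Input:** dataset $S$, statistic $f$, proposal $\tau>0$, integer margin $r\ge1$, and parameters $\varepsilon$, $\omega$, $\delta_0\in(0,\frac12)$.
>
> 1. $\Delta\leftarrow\min\{j\ge0:\Gamma(K_{r+j}(S))>\tau\}$.
> 2. Release $\widehat\Delta\leftarrow\Delta+\mathrm{Lap}(2/\varepsilon)$.
> 3. **If** $\widehat\Delta\le\frac2\varepsilon\log\frac1{2\delta_0}$, **return** $f(S)+\mathcal N(0,\mathbb{GS}_f^2\,I/\varepsilon^2)$.
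> 4. $\kappa\leftarrow r/(6\omega)$ and $\bar K(S)\leftarrow\frac1r\sum_{j=0}^{r-1}K_j(S)$, a Minkowski average.
> 5. $\Sigma_S\leftarrow\frac{2\tau^2}{\kappa}\,\Sigma\big[\frac\kappa\tau\bar K(S)\big]$.
> 6. **Return** $f(S)+\mathcal N(0,\Sigma_S/\varepsilon^2)$.

The test in Lines 1–3 is that of [DL09, WMW+22], applied to $\Gamma$. The average in Line 4 telescopes by (1), so one record changes it by at most $K_r(S)/r$. Theorem 4.1 turns this into stability of $\Sigma_S$.

**Theorem 4.2** (Upper bound). *For every $f$, Algorithm 1 is $\delta_0$-approximately $(\alpha,\alpha\varepsilon^2)$-RDP for all $1<\alpha\le\omega$. Let $s=\lceil\frac4\varepsilon\log\frac1{2\delta_0}\rceil$. If $\Gamma(K_{r+s}(S))\le\tau$, then it reaches Line 6 with probability at least $1-\delta_0$, and its noise there has cost*
$$\varphi(\Sigma_S/\varepsilon^2)\le2\Big(1+\frac{6\omega d}{r}\Big)\frac{\tau^2}{\varepsilon^2}.$$

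### 4.3 A Matching Lower Bound

The next result allows biased and non-Gaussian mechanisms. It also allows $T$ queries to be answered jointly, using the total budget of $T$ composed runs.

**Theorem 4.3** (Lower bound). *Let $\varphi=\operatorname{tr}$, $T\varepsilon^2\le1/4$ and $1\le r\varepsilon\le d/C$. There are bounded statistics $f_1,\dots,f_T$, a number $\tau>0$ and a random dataset $S$ with the following property. Let $\mathcal M(S)=(y_1,\dots,y_T)$ be $\delta$-approximately $(2,2T\varepsilon^2)$-RDP with $\delta\le\varepsilon/d$. For a uniform index $t$, with $K_r$ the body of $f_t$,*
$$\Pr\Big[\Gamma(K_r(S))\le\tau\ \text{ and }\ |y_t-f_t(S)|^2\ge c\,\frac{d}{r\varepsilon}\cdot\frac{\tau^2}{\varepsilon^2}\Big]\ge\frac34 .$$

**Remark.** **(1)** Take $T=1$, $\omega=1/\varepsilon$, $\delta_0\le\varepsilon/d$ and $s\le r\le cd/\varepsilon$. Under the promise $\Gamma(K_{2r}(S))\le\tau$, the two theorems show that the optimal squared error is $\Theta(d\tau^2/(r\varepsilon^3))$. For larger $r$, Algorithm 1 is within a constant of the benchmark $\tau^2/\varepsilon^2$. **(2)** Theorem 4.3 also applies to $(\varepsilon,\delta)$-DP mechanisms. **(3)** The case $T>1$ shows that running Algorithm 1 on each query and adding the Rényi costs is optimal in the worst case.

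### 4.4 RDP without a Proposal or a Test

Define the *smooth sensitivity body*
$$K^\beta(S)=\overline{\operatorname{conv}}\bigcup_{j\ge0}e^{-\beta j}K_j(S).$$
For $d=1$, its radius is the smooth sensitivity of [NRS07]. Since $K^\beta(S)\subseteq K_r(S)+e^{-\beta r}\mathbb{GS}_fB_2$, it corresponds to a margin of $1/\beta$ times a logarithm.

Let $w_k(K)=\min_{\dim V=k}\max_{x\in K}\min_{v\in V}|x-v|$ be the Kolmogorov width. In particular, $w_0(K)$ is the radius of $K$.

**Theorem 4.4** (Smooth sensitivity for bodies). *Suppose the increments of $f$ span $\mathbb R^d$. In each case below there is a mechanism that is $(\alpha,\alpha\varepsilon^2)$-RDP for all $1<\alpha\le\omega$. At every $S$, its error $e=\mathcal M(S)-f(S)$ has mean zero and satisfies the stated bound, with $K=K^\beta(S)$.*

1. *For any cost $\varphi$ and $0<\beta\le c/\omega$,*
$$\varphi(\operatorname{Cov}e)\le C(1+\beta\omega d)\,\Gamma(K)^2/\varepsilon^2 .$$
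2. *For any norm $\|\cdot\|$ and $0<\beta\le c/(\omega d)$, simultaneously for all $\Sigma$ with $K\subseteq\mathcal E(\Sigma)$,*
$$\mathbb E\|e\|\le\frac C\varepsilon\,\mathbb E\|\mathcal N(0,\Sigma)\|\qquad\text{and}\qquad\mathbb E\,e^\top\Sigma^{-1}e\le\frac{Cd}{\varepsilon^2}.$$
3. *For any $1\le k<d$ and $0<\beta\le c/(\omega^2k)$,*
$$\mathbb E|e|^2\le C\big(k\,w_0(K)^2+d\,w_k(K)^2\big)/\varepsilon^2 .$$

## 5 Private and Robust Gradient Aggregation

**Attack Model.** A batch $S$ consists of a set $G$ of honest records and $F$ arbitrary ones. Each record $z$ carries a gradient $x(z)\in\mathbb R^d$. Privacy refers to adding or removing one submitted record.

**Baseline: spherical PTR.** The trimmed sum of [WMW+22] discards the longest gradients. Its noise is set by a proposed bound on the remaining lengths and is the same in all directions.

**Aggregation by depth.** An *envelope* assigns a set $\mathcal B(S)\subseteq\mathbb R^d$ to each dataset, grows when records are added, and has $\mathcal B(\emptyset)=\emptyset$. One example is $P+t(P-P)+\rho B_2$, where $P$ is the convex hull of the gradients and $t,\rho\ge0$ are public. For an integer $m\ge1$, define
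$$\operatorname{depth}(x;S)=\min\{|A|:A\subseteq S,\ x\notin\mathcal B(S\setminus A)\},$$
$$w(x;S)=\operatorname{clip}_{[0,1]}\Big(\frac{\operatorname{depth}(x;S)}m-1\Big),\qquad f(S)=\frac{\sum_{z\in S}w(x(z);S)\,x(z)}{\sum_{z\in S}w(x(z);S)},$$
with $0/0=0$. This depth generalizes Tukey depth, and [AAS26] use a similar one. The soft weights follow the filters of [TCK+22, BHS23].

**Theorem 5.1.** *Suppose $G\ne\emptyset$, every gradient of $G$ has depth at least $3m$ in $G$, and $\mathcal B(G)\subseteq\mu+L$ for a body $L$. If $j+F+1\le m$, then*
$$K_j(S)\subseteq\frac6{|G|}L\qquad\text{and}\qquad f(S)-\frac1{|G|}\sum_{z\in G}x(z)\in\frac{6F}{|G|}L .$$
*All records of $G$ have weight 1 in $S$, and all gradients of positive weight lie in $\mu+L$.*

The algorithm needs to know neither $\mu$ nor $L$. For example, clip gradients to norm $R$, so that $\mathbb{GS}_f\le2R$. Suppose
$$F\le m/2-1\qquad\text{and}\qquad m\ge C\omega^2k\log\big(2+|G|R/w_k(L)\big).$$
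Then Theorem 4.4(3) releases the aggregate with noise of mean square
$$O\Big(\frac{k\,w_0(L)^2+d\,w_k(L)^2}{|G|^2\varepsilon^2}\Big).$$
Spherical noise calibrated to $L$ would have $d\,w_0(L)^2$ in the numerator. The guarantee is ordinary RDP, so amplification by subsampling [ZW19] and the moments accountant [ACG+16] apply at orders up to $\omega$.

## 6 Conclusion and Limitation

Noise can follow the unknown shape of the local sensitivity of any statistic. The price is a factor $1+d/(r\varepsilon)$ in squared error, and it cannot be improved.

The results are information-theoretic. Like the safety margin in classical PTR, the bodies $K_j(S)$ can be hard to compute, and we give neither a general efficient implementation nor experiments. Our RDP bounds cover orders up to $\omega$, and the lower bound matches for $\omega=\Theta(1/\varepsilon)$. We have not determined the exact dependence on $\log(1/\delta)$ under $(\varepsilon,\delta)$-DP.

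## References

- [AAS26] M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477.
- [ACG+16] M. Abadi et al. Deep learning with differential privacy. CCS 2016.
- [AD20] H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.
- [BDRS18] M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC 2018.
- [BGS+21] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. NeurIPS 2021.
- [Bha07] R. Bhatia. *Positive Definite Matrices*. Princeton, 2007.
- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
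- [BS19] M. Bun, T. Steinke. Average-case averages: private algorithms for smooth sensitivity and mean estimation. NeurIPS 2019.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CFM04] D. Cordero-Erausquin, M. Fradelizi, B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. J. Funct. Anal., 2004.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. 2023.
- [DJY+24] Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. NeurIPS 2024.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
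- [GLS+26] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [Joh48] F. John. Extremum problems with inequalities as subsidiary conditions. 1948.
- [KDH23] R. Kuditipudi, J. Duchi, S. Haque. A pretty fast algorithm for adaptive private mean estimation. COLT 2023.
- [KL17] V. Koltchinskii, K. Lounici. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli, 2017.
- [KMS22] G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. NeurIPS 2022.
- [LKO22] X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. COLT 2022.
- [Mir17] I. Mironov. Rényi differential privacy. CSF 2017.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
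- [NT23] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.
- [NTZ13] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. STOC 2013.
- [RZW23] R. Redberg, Y. Zhu, Y.-X. Wang. Generalized PTR: user-friendly recipes for data-adaptive algorithms with differential privacy. AISTATS 2023.
- [TCK+22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML 2022.
- [WMW+22] J. T. Wang, S. Mahloujifar, S. Wang, R. Jia, P. Mittal. Rényi differential privacy of Propose-Test-Release and applications to private and robust machine learning. NeurIPS 2022.
- [ZW19] Y. Zhu, Y.-X. Wang. Poisson subsampled Rényi differential privacy. ICML 2019.

## Appendix A: Proofs

### A.1 The Stable Ellipsoid

Part (c) below is a counterpart, for log-convex tilts, of the variance inequality for log-concave tilts in [CFM04].

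**Lemma A.1.** *Let $h=h_K$ and $\Sigma\succ0$. Let $\theta$ have density $\pi\propto e^{h(\theta)-\theta^\top\Sigma\theta/2}$, and put $Z(\Sigma)=\log\mathbb E_{\mathcal N(0,\Sigma^{-1})}e^h$.*

*(a) $\mathbb E[\nabla h\,\theta^\top]=\Sigma\,\mathbb E[\theta\theta^\top]-I$. In particular, $\mathbb E\,\theta^\top\Sigma\theta=d+\mathbb Eh$.*

*(b) $x^\top\Sigma^{-1}x\le2Z(\Sigma)\le2\,\mathbb Eh$ for all $x\in K$.*

*(c) For symmetric $H\neq0$, put $q=\theta^\top\Sigma^{1/2}H\Sigma^{1/2}\theta$, $a=\mathbb E|H\Sigma^{1/2}\theta|^2$ and $b=\|H\|_F^2$. Then*
$$\operatorname{Var}q\ge\frac{4a^2}{a+b}\ge2a\ge2b .$$

*Proof.* Write $\pi\propto e^{-V}$.

(a) Integration by parts gives $\mathbb E[\nabla V\,\theta^\top]=I$, which is the first identity. For the second, take the trace and use $\langle\nabla h,\theta\rangle=h$.

(b) The first inequality follows from $h(\theta)\ge\langle x,\theta\rangle$. The second holds because $\mathbb Eh-Z(\Sigma)=\mathrm{KL}(\pi\|\mathcal N(0,\Sigma^{-1}))\ge0$.

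(c) Change variables so that $\Sigma=I$. We use only that $h$ is convex and Lipschitz. By mollification, we may assume that it is smooth with bounded Hessian. Then $\nabla^2V\preceq I$.

For a unit vector $u$, integration by parts gives $\mathbb E[\langle u,\theta\rangle\partial_uV]=1$ and $\mathbb E(\partial_uV)^2=\mathbb E\,\partial_u^2V\le1$. By Cauchy–Schwarz, $\mathbb E\theta\theta^\top\succeq I$. Hence $a\ge b$.

Let $\xi=\langle\nabla V,H\theta\rangle-\operatorname{tr}H$. Integration by parts gives $\mathbb E[\xi g]=\mathbb E\langle\nabla g,H\theta\rangle$. Taking $g=1$, $g=q$ and $g=\xi$ in turn yields $\mathbb E\xi=0$, $\mathbb E[\xi q]=2a$ and
$$\mathbb E\xi^2=\mathbb E\big[(H\theta)^\top\nabla^2V\,(H\theta)\big]+\mathbb E\langle\nabla V,H^2\theta\rangle\le a+b .$$
Thus $4a^2=\operatorname{Cov}(\xi,q)^2\le(a+b)\operatorname{Var}q$. The remaining inequalities follow from $a\ge b$. ∎

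**Proof of Theorem 4.1.** The gradient of $A_K$ is $-\frac12\mathbb E\theta\theta^\top$. Its second derivative in direction $\Sigma^{1/2}H\Sigma^{1/2}$ is $\frac14\operatorname{Var}q>0$. Also $A_K(\Sigma)\ge-\frac12\log\det\Sigma$, because $h\ge0$. The objective is therefore strictly convex and tends to infinity if any eigenvalue tends to $0$ or $\infty$. It has a unique minimizer $\Sigma$, characterized by
$$\mathbb E\theta\theta^\top=\nabla\varphi(\Sigma).$$

Homogeneity gives $\operatorname{tr}(\Sigma\nabla\varphi(\Sigma))=\varphi(\Sigma)$. Convexity then gives $\operatorname{tr}(\Sigma'\nabla\varphi(\Sigma))\le\varphi(\Sigma')$ for all $\Sigma'\succ0$. If $L\subseteq\mathcal E(\Sigma')$, it follows that $\mathbb Eh_L^2\le\mathbb E\theta^\top\Sigma'\theta\le\varphi(\Sigma')$. Thus
$$\mathbb E\,h_L(\theta)^2\le\Gamma(L)^2\quad\text{for every body }L.\tag{2}$$
In particular $\mathbb Eh_K\le\Gamma(K)$. Since $\varphi(\Sigma)=\mathbb E\theta^\top\Sigma\theta$, claims 1 and 2 follow from Lemma A.1(a) and (b).

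For claim 3, let $\Sigma_t=\Sigma[(1-t)K+tK']$ and $\dot h=h_{K'}-h_K$. By the implicit function theorem, $\Sigma_t$ is $C^1$. Write $\dot\Sigma_t=\Sigma_t^{1/2}H\Sigma_t^{1/2}$, so that $q=\theta^\top\dot\Sigma_t\theta$. Differentiating the stationarity condition and pairing it with $\dot\Sigma_t$ gives
$$\tfrac14\operatorname{Var}q+\tfrac12\nabla^2\varphi[\dot\Sigma_t,\dot\Sigma_t]=\tfrac12\operatorname{Cov}(q,\dot h).\tag{3}$$
The Hessian of $\varphi$ is nonnegative. By Cauchy–Schwarz and (2), $\operatorname{Var}q\le4\,\mathbb E\dot h^2\le4\Gamma(L)^2$. Lemma A.1(c) now bounds the speed by $\|H\|_F\le\sqrt2\,\Gamma(L)$. Integrating over $t\in[0,1]$ proves the claim. ∎

### A.2 Privacy and Utility of Algorithm 1

For $\alpha>1$, define $g(x)=\alpha x-\log(1+\alpha(e^x-1))$. Then $g(0)=g'(0)=0$ and
$$g''(x)=\frac{\alpha(\alpha-1)e^x}{(1+\alpha(e^x-1))^2}.$$
If $\alpha|x|\le1/4$, then $1+\alpha(e^x-1)\ge3/4$. For $x\ge0$ this quantity is also at least $e^x$. Hence $g''\le2\alpha(\alpha-1)$ on this interval, and
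$$g(x)\le\alpha(\alpha-1)x^2\qquad\text{when }\alpha|x|\le1/4.\tag{4}$$

**Lemma A.2.** *If $\alpha\,d_R(\Sigma,\Sigma')\le1/4$, then*
$$D_\alpha\big(\mathcal N(v,\Sigma)\,\|\,\mathcal N(0,\Sigma')\big)\le\tfrac{2\alpha}3\big(v^\top\Sigma^{-1}v+d_R(\Sigma,\Sigma')^2\big).$$

*Proof.* Let $e^{x_i}$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Then $\Sigma_\alpha=\alpha\Sigma'+(1-\alpha)\Sigma\succeq\frac34\Sigma$. Evaluating the Gaussian integral shows that the divergence equals
$$\frac\alpha2v^\top\Sigma_\alpha^{-1}v+\frac1{2(\alpha-1)}\sum_ig(x_i).$$
Now apply (4). ∎

**Proof of Theorem 4.2.** By (1), $\Delta$ has sensitivity 1. If it is infinite at one dataset, it is infinite at all of them, and the test always passes. Line 2 is $(\varepsilon/2)$-DP and costs at most $\alpha\varepsilon^2/8$. Line 3 costs at most $\alpha\varepsilon^2/2$. Fix adjacent $S,S'$.

**Case 1: $\Delta(S)=\Delta(S')=0$.** The test has the same law on both datasets and passes with probability $\delta_0$. Conditioned on failure, the divergence is at most $\alpha\varepsilon^2/2$.

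**Case 2: one of them, say $S$, has $\Delta\ge1$.** Then $\Gamma(K_r(S))\le\tau$. Write $h_j,h_j'$ for the support functions of $K_j(S),K_j(S')$. By (1), $h_j'\le h_{j+1}$ and $h_j\le h'_{j+1}$. Telescoping gives
$$-h_{r-1}\le\sum_{j<r}(h_j'-h_j)\le h_r .$$
Apply Theorem 4.1(3) with $L=\frac\kappa{r\tau}K_r(S)$ to obtain
$$d_R(\Sigma_S,\Sigma_{S'})\le\sqrt2\,\kappa/r\le1/(4\omega).$$

Both $\bar K(S)$ and $\bar K(S')$ lie in $K_r(S)$, so $\Gamma$ is at most $\tau$ on each. Both contain $f(S)-f(S')$. By Theorem 4.1(2), this vector lies in $\mathcal E(\Sigma_S)\cap\mathcal E(\Sigma_{S'})$. Lemma A.2 therefore bounds the cost of Line 6, in either order, by $\frac{2\alpha}3(\varepsilon^2+\varepsilon^2/16)$. Adding the cost of the test gives at most $\alpha\varepsilon^2$.

For utility, $\Gamma(K_{r+s}(S))\le\tau$ implies $\Delta>s$, and $s$ is at least twice the threshold. The test thus fails with probability at most $\delta_0$. Finally, Theorem 4.1(1) gives $\varphi(\Sigma_S)\le\frac{2\tau^2}\kappa(d+\kappa)$. ∎

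### A.3 The Lower Bound

**Lemma A.3.** *Let $S=\{z_1,\dots,z_n\}$ be i.i.d. Let $\zeta(z_i)\in\mathbb R^p$ have mean zero and covariance at most $\sigma^2I$, and let $|\psi|\le1$. If $y=\mathcal M(S)$ is $\delta$-approximately $(2,2\varepsilon^2)$-RDP and $\delta\sqrt p\le\varepsilon$, then*
$$\Big|\mathbb E\Big\langle\psi(y),\sum_i\zeta(z_i)\Big\rangle\Big|\le4n\varepsilon\sigma .$$

*Proof.* Fix $S$ and $i$, let $y'=\mathcal M(S\setminus\{z_i\})$, and put $Y(\cdot)=\langle\psi(\cdot),\zeta(z_i)\rangle$. In Definition 3.1 we have $\chi^2(P\|Q)\le e^{2\varepsilon^2}-1\le4\varepsilon^2$. By Cauchy–Schwarz,
$$|\mathbb EY(y)-\mathbb EY(y')|\le2\varepsilon\sqrt{\mathbb EY(y')^2}+2\delta|\zeta(z_i)| .$$
Now average over $S$. Since $y'$ is independent of $z_i$, we have $\mathbb EY(y')=0$ and $\mathbb EY(y')^2\le\sigma^2$. Also $\mathbb E|\zeta(z_i)|\le\sigma\sqrt p$. Summing over $i$ gives the claim. ∎

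We also use the following form of the theorem of [KL17]. Let $\widehat\Theta$ be the empirical second moment of $M$ independent $\mathcal N(0,\Theta)$ vectors, where $\|\Theta\|_{\rm op}\le1$. For $t\ge1$, with probability at least $1-e^{-t}$,
$$\|\widehat\Theta-\Theta\|_{\rm op}\le C(\sqrt u+u),\qquad u=(\operatorname{tr}\Theta+t)/M.\tag{5}$$

**Proof of Theorem 4.3.** We first take $T=1$.

**The instance.** Choose a large integer constant $C_2$, then a larger one $C_1$, and finally the constant $C$ of the theorem. Set
$$n=20r,\qquad k=\lceil C_1n\varepsilon\rceil\le C_1n,\qquad N=C_1C_2 .$$
By discarding at most two thirds of the coordinates, we may assume $d=(2^{J+1}-1)k$. Split the coordinates into blocks $I_0,\dots,I_J$ with $|I_j|=2^jk$. Let $D_j$ be diagonal, with entry $4^{-\max(l-j,0)}$ on block $I_l$.

Draw a Haar orthogonal matrix $U$ and an independent $\mu\sim\mathcal N(0,I)$. Given these, $S$ consists of $n$ i.i.d. records. A record $z$ contains

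- one vector $x(z)=\mu+UD_0g/\sqrt k$, and
- for each $0\le j\le J$, a list of $3^jN$ vectors $v=UD_jg$.

Every occurrence of $g$ here is a fresh standard Gaussian. Put
$$Q(z)=\sum_j\frac{4^{-j}}{3^jN}\sum_{v\text{ in list }j}vv^\top .$$
Let $f$ be the aggregator of Section 5 with $m=3r$ and envelope
$$\mathcal B(S')=\Big\{x:\ |x|\le13\sqrt d,\ \ (x-x(z))(x-x(z))^\top\preceq\tfrac{64}n\sum_{z'\in S'}Q(z')\ \text{ for some }z\in S'\Big\}.$$
This statistic is bounded and does not depend on $U$ or $\mu$.

**Step 1: the promise holds.** Let $\Lambda=\sum_j4^{-j}D_j^2$. Its entries on $I_l$ lie in $[4^{-l},2\cdot4^{-l}]$. Hence the ellipsoid $\mathcal E=\mathcal E(U\Lambda U^\top)$ has radius at most $\sqrt2$ and satisfies $\Gamma(\mathcal E)^2\le4k$. The matrices $\Theta_j=4^{-j}\Lambda^{-1}D_j^2$ sum to $I$, and
$$\operatorname{tr}\Theta_j\le\sum_l2^lk\,4^{-|l-j|}\le3\cdot2^jk .$$

For each $A\subseteq S$ with $|A|\ge n/2$ and each $j$, apply (5) with $t=n+j+5$ to the vectors $2^{-j}\Lambda^{-1/2}U^\top v$ from the $j$th lists of $A$. Their covariance is $\Theta_j$, and $u\le10(2/3)^j/C_2$. For large $C_2$, the deviations sum over $j$ to at most $1/2$. By a union bound, with probability at least $0.99$,
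$$\tfrac12U\Lambda U^\top\preceq\frac1{|A|}\sum_{z\in A}Q(z)\preceq\tfrac32U\Lambda U^\top\quad\text{for all such }A.\tag{6}$$

Let $G$ be the set of records with $x(z)-\mu\in2\mathcal E$. This condition reads $g^\top\Theta_0g/k\le4$, and the left side has mean at most 3 and variance at most $6/k$. So each record is outside $G$ with probability at most $6/k$. The vectors $(x(z)-\mu)\mathbf 1[z\in G]$ are conditionally independent and symmetric, with squared norm at most 8. By Markov's inequality, each of the following holds with probability at least $0.99$:
$$|S\setminus G|\le600n/k\le r,\qquad|\mu|\le10\sqrt d,\qquad\Big|\sum_{z\in G}(x(z)-\mu)\Big|\le10\sqrt{8n}.$$

Assume these three events and (6). Deleting fewer than $9r$ records from $G$ leaves at least $n/2$. By (6), the matrix in the envelope then dominates $16U\Lambda U^\top$. Any two gradients of $G$ differ by an element of $4\mathcal E$, and each has norm at most $13\sqrt d$. So they all have depth at least $9r=3m$ in $G$.

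The upper bound in (6) gives $\mathcal B(G)\subseteq\mu+(2+\sqrt{96})\mathcal E\subseteq\mu+12\mathcal E$. Theorem 5.1 applies with $L=12\mathcal E$ and $|G|\ge19r$. Its first conclusion and its description of the weights give, respectively,
$$\Gamma(K_r(S))\le\tau:=\frac{152\sqrt k}n,\qquad|f(S)-\mu|=O\Big(\frac1{\sqrt n}+\frac1k\Big)=O\Big(\frac{\sqrt k}{n\varepsilon}\Big).\tag{7}$$
Thus (7) holds with probability at least $0.96$.

**Step 2: error in the first block.** Let $e=U^\top(y-\mu)$, with blocks $e^{(0)},\dots,e^{(J)}$. We apply Lemma A.3 conditionally on $(U,\mu)$. The mechanism depends on these parameters only through $S$.

Let $\nu$ be the $I_0$ block of $U^\top\mu$. The gradient in $\nu$ of the log joint density of $(\mu,S)$ is $-\nu+\sum_i\zeta(z_i)$, where $\zeta(z_i)\sim\mathcal N(0,kI_k)$.

For $\eta>0$, the field $\psi=e^{(0)}/(\eta^2+|e^{(0)}|^2)^{1/2}$ has divergence at least $(k-1)/(\eta^2+|e^{(0)}|^2)^{1/2}$. Integrating by parts in $\nu$ and using Lemma A.3,
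$$\frac{k-1}{\sqrt2\,\eta}\Pr\big[|e^{(0)}|\le\eta\big]\le\mathbb E\operatorname{div}\psi=\mathbb E\Big\langle\psi,-\nu+\sum_i\zeta(z_i)\Big\rangle\le\sqrt k\,(1+4n\varepsilon).$$
Since $n\varepsilon\ge20$, with probability at least $0.9$,
$$|e^{(0)}|>\frac{\sqrt k}{100n\varepsilon}.\tag{8}$$

**Step 3: the error spreads.** Fix $j\ge1$. For $a\in I_{j-1}$ and $b\in I_j$, let $X$ be the skew matrix with $X_{ab}=1$, $X_{ba}=-1$ and all other entries zero. Put $\mathcal L_{ab}=e_b\partial_a-e_a\partial_b$.

Haar measure is invariant under $U\mapsto U\exp(tX)$. Differentiating at $t=0$ gives
$$\mathbb E\,\mathcal L_{ab}\psi_{ab}(e)=\mathbb E\Big[\psi_{ab}(e)\sum_i\zeta_{ab}(z_i)\Big]\tag{9}$$
for any bounded $\psi_{ab}$ whose derivative along these rotations is bounded. Here $\zeta_{ab}$ is the derivative of the log density of one record.

A vector $UD_lg$ contributes $g^\top D_l^{-1}XD_lg$ to $\zeta_{ab}$. This is $0$ if $l\ge j$ and $-\frac{15}4g_ag_b$ if $l<j$. The vector $x(z)$ contributes as in the case $l=0$. At most $3^jN$ vectors per record contribute, and the products $g_ag_b$ are orthonormal. So $(\zeta_{ab})_{a,b}$ has mean zero, dimension at most $d^2$, and covariance at most $16\cdot3^jN\cdot I$.

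Put
$$R_j=|e^{(j-1)}|^2+|e^{(j)}|^2,\qquad q_j=\frac{|e^{(j-1)}|^2}{R_j},\qquad\psi_{ab}=\Big(q_j-\frac13\Big)\frac{e_ae_b}{R_j}.$$
If $R_j=0$, set $q_j=1/3$ and $\psi=0$. Then $|\psi|\le1$. Where $R_j>0$, we have $\mathcal L_{ab}R_j=0$, $\mathcal L_{ab}q_j=2e_ae_b/R_j$ and $\mathcal L_{ab}(e_ae_b)=e_b^2-e_a^2$. Since $|I_j|=2|I_{j-1}|$,
$$\sum_{a,b}\mathcal L_{ab}\psi_{ab}=2q_j(1-q_j)-3|I_{j-1}|\big(q_j-\tfrac13\big)^2 .$$
Summing (9) over $a,b$ and applying Lemma A.3 gives
$$3|I_{j-1}|\,\mathbb E\big(q_j-\tfrac13\big)^2\le\tfrac12+16n\varepsilon\sqrt{3^jN}.$$
Therefore
$$\mathbb E\big(q_j-\tfrac13\big)^2\le12\sqrt{C_2/C_1}\,\big(\sqrt3/2\big)^j .$$

For large $C_1$ this implies $\sum_j\mathbb E|q_j-\frac13|\le0.01$. So $\sum_j|q_j-\frac13|\le0.1$ with probability at least $0.9$. By convexity, $1/q-1\ge2(1-\frac92|q-\frac13|)$. On this event and (8),
$$|y-\mu|^2\ge|e^{(J)}|^2=|e^{(0)}|^2\prod_{j=1}^J\Big(\frac1{q_j}-1\Big)\ge2^{J-1}|e^{(0)}|^2\ge\frac d{(200n\varepsilon)^2}.$$

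With probability at least $0.76$, this bound and (7) hold together. For large $C$, the ratio $d/k$ is large enough that $|f(S)-\mu|\le\frac12|y-\mu|$. Hence
$$|y-f(S)|^2\ge\frac d{(400n\varepsilon)^2}\ge c\,\frac d{r\varepsilon}\cdot\frac{\tau^2}{\varepsilon^2}.$$

**General $T$.** Let each record have $T$ components, drawn from independent copies of the instance. Let $f_t$ act on component $t$.

In Steps 2 and 3, concatenate the $T$ scores. Also concatenate the $T$ test fields and divide by $\sqrt T$. The covariance bound is unchanged, and the dimension is at most $Td^2$. Lemma A.3, with $\sqrt T\varepsilon$ in place of $\varepsilon$, bounds the *average* over $t$ of the correlations by the same quantity $4n\varepsilon\sigma$. Every estimate above therefore holds for a uniformly random $t$. ∎

### A.4 Smooth Sensitivity for Bodies

We first separate the scale of the noise from its shape.

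**Lemma A.4.** *Suppose $K_0(S)\subseteq\gamma_S\,\mathcal E(\bar\Sigma_S)$ for all $S$. Suppose also that adjacent datasets satisfy $|\log(\gamma_S/\gamma_{S'})|\le\frac1{8\omega}$ and $d_R(\bar\Sigma_S,\bar\Sigma_{S'})\le\frac1{4\omega}$. Let $W$ be Gamma distributed with shape and rate $m=2\omega^2\varepsilon^2\ge2$. Then*
$$f(S)+\frac{2\gamma_S}{\varepsilon\sqrt W}\,\mathcal N(0,\bar\Sigma_S)$$
*is $(\alpha,\alpha\varepsilon^2)$-RDP for $1<\alpha\le\omega$. Moreover, $\mathbb E[1/W]\le2$.*

*Proof.* We bound the divergence when $W/\gamma_S^2$ is released too. Given its value, Lemma A.2 bounds the divergence by $\alpha\varepsilon^2(W/6+1/24)$, where $W$ is that value times $\gamma_S^2$.

Put $e^{-x}=\gamma_{S'}^2/\gamma_S^2$, $a=\alpha+(1-\alpha)e^{-x}$ and $b=\alpha(\alpha-1)\varepsilon^2/(6m)$. Then $\omega|x|\le1/4$, $a\ge2-e^{1/4}\ge2/3$ and $b\le1/12$. Integrating against the two Gamma densities,
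$$(\alpha-1)D_\alpha\le\frac{\alpha(\alpha-1)\varepsilon^2}{24}+m\log\frac{e^{(\alpha-1)x}}{a-b}.$$
The logarithm equals $g(x)-\log(1-b/a)$, which is at most $\alpha(\alpha-1)x^2+2b$ by (4). Thus $D_\alpha\le\alpha\varepsilon^2(\frac1{24}+\frac18+\frac13)$. Finally, $\mathbb E[1/W]=m/(m-1)\le2$. ∎

**Proof of Theorem 4.4.** By (1), $K^\beta(S')\subseteq e^\beta K^\beta(S)$ for adjacent datasets. Each of these bodies has nonempty interior, because the increments of $f$ span $\mathbb R^d$.

In each part, $\gamma_S$ will be a positive, monotone, homogeneous function of $K^\beta(S)$. Then $|\log(\gamma_S/\gamma_{S'})|\le\beta\le1/(8\omega)$. For the rest of the proof, $K$ and $K'$ denote the *normalized* bodies $K^\beta(S)/\gamma_S$ and $K^\beta(S')/\gamma_{S'}$. They satisfy
$$e^{-2\beta}K\subseteq K'\subseteq e^{2\beta}K,\qquad|h_K-h_{K'}|\le4\beta\min(h_K,h_{K'}).\tag{10}$$
By Lemma A.4, it remains to choose a small, stable $\bar\Sigma$ with $K\subseteq\mathcal E(\bar\Sigma)$.

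**Part 1.** Take $\gamma_S=\Gamma(K^\beta(S))$, $\kappa=1/(24\beta\omega)$ and $\bar\Sigma=\frac2\kappa\Sigma[\kappa K]$. Theorem 4.1 gives containment and $\varphi(\bar\Sigma)\le2(1+d/\kappa)$. With (10), it also gives $d_R\le4\sqrt2\,\beta\kappa\le1/(4\omega)$.

**Part 2.** Let $\ell(\Sigma)=\mathbb E\|\mathcal N(0,\Sigma)\|$ and $\ell^*(L)=\inf\{\ell(\Sigma):L\subseteq\mathcal E(\Sigma)\}$. Take $\gamma_S=\ell^*(K^\beta(S))$. Put $\lambda=d^{3/2}\ell$ and minimize
$$\Phi(\Sigma)=A_K(\Sigma)+\log\det\Sigma+\lambda(\Sigma)=Z(\Sigma)+\tfrac12\log\det\Sigma+\lambda(\Sigma)+\text{const}.$$
The estimates below use only $\ell^*(K)\le2$. By (10), they therefore hold along the whole segment from $K$ to $K'$.

*Existence and uniqueness.* By Lemma A.1(b), $Z(\Sigma)$ is at least a positive multiple of $\operatorname{tr}\Sigma^{-1}$. So $\Phi$ tends to infinity if any eigenvalue tends to $0$ or $\infty$, and a minimizer exists.

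The function $\ell$ is smooth, homogeneous of degree $1/2$, and increasing by Jensen's inequality. It is also convex along geodesics. Indeed, for smooth convex Lipschitz $u$ and standard Gaussian $g$, Gaussian integration by parts gives
$$\frac{d^2}{dt^2}\Big|_{t=0}\mathbb E\,u(e^{tH/2}g)=\tfrac14\mathbb E\big[(Hg)^\top\nabla^2u\,(Hg)\big]+\tfrac14\operatorname{tr}\big(H^2\,\mathbb E\nabla^2u\big)\ge0,$$
and norms are uniform limits of such functions.

The function $\log\det$ is affine along geodesics. In the notation of Lemma A.1(c), the second derivative of $\Phi$ along a geodesic is therefore at least $\frac14\operatorname{Var}q-\frac a2\ge0$. At a critical point,
$$\mathbb E\theta\theta^\top=2\Sigma^{-1}+2\nabla\lambda(\Sigma)\succeq2\Sigma^{-1}.\tag{11}$$
There $a\ge2b$, so $\operatorname{Var}q\ge8a/3$, and the Hessian of $\Phi$ is at least $\frac1{16}\operatorname{Var}q>0$. Hence the critical point $\Sigma$ is unique and nondegenerate.

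*Size and containment.* Choose $\Sigma_*$ with $K\subseteq\mathcal E(\Sigma_*)$ and $\ell(\Sigma_*)\le5/2$. Put $\Sigma_1=\Sigma_*/d$ and $\Sigma_2=(\Sigma^{-1}+\Sigma_1^{-1})^{-1}$. Subadditivity of $h_K$ gives $Z(\Sigma_2)\le Z(\Sigma)+Z(\Sigma_1)$. Also $\Sigma_2\preceq\Sigma$ and $\Sigma_2\preceq\Sigma_1$. So $\Phi(\Sigma)\le\Phi(\Sigma_2)$ implies
$$\lambda(\Sigma)\le Z(\Sigma_1)+\lambda(\Sigma_1)\le\log\mathbb E\,e^{\sqrt d\,|g|}+\tfrac52d\le4d,$$
where the last step uses Gaussian concentration.

By (11) and homogeneity, $\mathbb E\theta^\top\Sigma\theta=2d+\lambda(\Sigma)\le6d$. Lemma A.1(a) and (b) now give $K\subseteq\mathcal E(\bar\Sigma)$ for $\bar\Sigma=10d\,\Sigma$. It follows that $\ell(\bar\Sigma)\le4\sqrt{10}$ and $\mathbb Eh_K^2\le60d^2$.

For the second error bound, use coordinates in which $\Sigma=I$, and let $M=\mathbb E\theta\theta^\top\succeq2I$. Lemma A.1(a) and Cauchy–Schwarz give
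$$\mathbb E[\nabla h\nabla h^\top]\succeq(M-I)M^{-1}(M-I)\succeq I/2 .$$
In the original coordinates, $\Sigma\preceq2\,\mathbb E[\nabla h\nabla h^\top]$. Since $\nabla h\in K$, we get $\operatorname{tr}(\Sigma_*^{-1}\bar\Sigma)\le20d$ for *every* $\Sigma_*$ with $K\subseteq\mathcal E(\Sigma_*)$.

*Stability.* Differentiate along the segment from $K$ to $K'$, as in (3). This gives $\frac1{16}\operatorname{Var}q\le\frac12\operatorname{Cov}(q,\dot h)$. By (10), $\mathbb E\dot h^2\le16\beta^2\cdot60d^2$. Lemma A.1(c) therefore bounds the speed by $C\beta d$, which is at most $1/(4\omega)$ for small $c$.

**Part 3.** Take $\gamma_S=2w_k(K^\beta(S))$, so that $w_k(K)=1/2$. For a body $L$, let $\mathcal E(\Sigma_L)$ be the ellipsoid of least volume containing $L\cup B_2$. We use $\bar\Sigma=\Sigma_K$.

By John's theorem [Joh48], $\Sigma_L=\sum_ip_ix_ix_i^\top$, where $p_i\ge0$, $\sum_ip_i=d$, $x_i\in L\cup B_2$ and $x_i^\top\Sigma_L^{-1}x_i=1$. We claim that
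$$w_k(L)\le1/\sqrt2\quad\Longrightarrow\quad\sum_{x_i\in L}p_i\le2k.\tag{12}$$
Let $V$ attain the width. Since $\Sigma_L\succeq I$, each unit vector $\Sigma_L^{-1/2}x_i$ with $x_i\in L$ is within $1/\sqrt2$ of the subspace $\Sigma_L^{-1/2}V$. Its projection onto that subspace has squared length at least $1/2$. The $p_i$-weighted sum of all the squared projections is $k$, which proves (12).

In particular, $\operatorname{tr}\Sigma_K\le2k\,w_0(K)^2+d$. Multiplying by $\gamma_S^2$ gives the required error bound.

For stability, put $L=e^{2\beta}K$, to which (12) applies. Both $K$ and $K'$ lie between $e^{-4\beta}L$ and $L$. Let $\Sigma$ be either $\Sigma_K$ or $\Sigma_{K'}$. Then $\det\Sigma\le\det\Sigma_L$, and
$$\operatorname{tr}(\Sigma^{-1}\Sigma_L)=\sum_ip_i\,x_i^\top\Sigma^{-1}x_i\le d+2k(e^{8\beta}-1)\le d+32\beta k .$$
If $e^{t_i}$ are the eigenvalues of $\Sigma^{-1}\Sigma_L$, it follows that $\sum_i(e^{t_i}-1-t_i)\le32\beta k$. For small $c$ this forces $|t_i|\le1$, and on that interval $e^t-1-t\ge t^2/3$. So $d_R(\Sigma,\Sigma_L)^2\le96\beta k$. By the triangle inequality,
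$$d_R(\Sigma_K,\Sigma_{K'})\le2\sqrt{96\beta k}\le1/(4\omega).\qquad∎$$

### A.5 Local Sensitivity of the Aggregator

**Proof of Theorem 5.1.** Because the envelope is monotone, adding a record increases any depth by either 0 or 1.

Let $\operatorname{dist}(S_1,G)\le m$. Every gradient of $G$ has depth at least $2m$ in $S_1$, so it has weight 1. Any gradient of positive weight has depth greater than $m$ in $S_1$. It therefore has positive depth in $G$ and lies in $\mathcal B(G)\subseteq\mu+L$.

The depth assumption implies $|G|\ge3m$. So the total weight in $S_1$ is at least $|G|-m\ge2|G|/3$, and $f(S_1)\in\mu+L$.

Now let $S_1,S_2$ be adjacent and both within distance $m$ of $G$. Let $w_i,w_i'$ be the weights of their records, with weight 0 for an absent record. The differing record changes weight by at most 1. At most $m$ common records lie outside $G$, and each changes weight by at most $1/m$. Thus $\sum_i|w_i'-w_i|\le2$, and
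$$f(S_2)-f(S_1)=\frac{\sum_i(w_i'-w_i)(x_i-f(S_1))}{\sum_iw_i'}\in\frac{2\cdot2}{2|G|/3}\,L=\frac6{|G|}L .$$
This covers all pairs in the definition of $K_j(S)$ when $j+F+1\le m$.

Finally, $f(G)$ is the mean of the honest gradients. Adding the $F$ remaining records one at a time gives the bound on the bias. ∎
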